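# A ONE-INEQUALITY PROOF OF THE SEPARATION THEOREM FOR CONVOLUTIVE BOUNDED COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bounded Component Analysis recovers possibly dependent sources by using the shape of their domain. For convolutive mixtures, Inan and Erdogan proved that the global maximizers of a spectral determinant-to-range objective are exactly the perfect separators. Their result needs an FIR-equalizable mixing system, a source domain that is separable in space and time, and a finite objective. This article proves the same theorem using the triangle inequality in place of Hadamard's inequality, Jensen's inequality, Parseval's theorem and the comparison of the $\ell_1$ and $\ell_2$ norms. The proof rests on the fact that the determinant of the overall system and the product of the output ranges expand into sums over the same index set.

***Index Terms***— Bounded Component Analysis, Convolutive Mixtures, Perfect Separation, Determinant Maximization.

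## 1. INTRODUCTION

The goal of Blind Source Separation is to recover signals from their mixtures when the mixing system is unknown [1]. For bounded independent sources, the ranges of the separator outputs provide a separation criterion [2]. Bounded Component Analysis (BCA), due to Cruces [3], replaces independence with a product condition on the source domain. Erdogan [4] built geometric BCA objectives for instantaneous mixtures.

In [5], Inan and Erdogan adapted one of these objectives to convolutive mixtures and identified its global maximizers. They later developed a family of convolutive criteria [6]. Different, deterministic objectives are treated in [7, 8].

The proof in [5] is the simplest earlier one known to us.¹ It bounds the determinant by Euclidean row norms (Hadamard), moves the frequency integral inside the logarithm (Jensen), returns to the time domain (Parseval), and compares $\ell_2$ norms with $\ell_1$ norms. It then combines the equality conditions of the first and last steps.

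Here we compare the determinant with the product of the ranges term by term. This has two advantages:

- The triangle inequality replaces all four steps, and its equality case removes both the spatial and the temporal mixing.
- The comparison holds at each frequency separately, so no estimate depends on averaging over frequency.

The range formula and the factorization of the output spectrum are also the starting point of [5], and we derive them below. Bounding a determinant by its absolute row sums through expansion is classical. For one source, the resulting bound is Mahler's inequality between the measure and the length of a polynomial [9]. Multilinearity of the determinant was used for a related instantaneous problem in [10]. Our contribution is to expand over source–delay pairs and to settle the equality case by exchanging one pair.

Section 2 fixes the model, and Section 3 gives the proof. Section 4 derives a single-frequency variant. Section 5 shows by an example why separability in time is assumed.

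¹ The full texts of [6–8] were not available to us for comparison.

## 2. CONVOLUTIVE BCA SETUP

We work with the model of [5].

- The sources form a zero mean, wide sense stationary process $\boldsymbol s(k)\in\mathbb R^p$ with power spectral density (PSD) $\mathbf P_{\mathbf s}(f)$. The range of a bounded random variable is $\mathcal R(x)=\operatorname{ess\,sup}x-\operatorname{ess\,inf}x$. The support of $s_m(k)$ has convex hull $[\alpha_m,\beta_m]$, of length $\gamma_m>0$. We put $\Upsilon=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$.

- The mixing system $\mathbb H(f)$ is a $q\times p$ real FIR filter of order $L-1$. The separator $\mathbb W(f)$ is a $p\times q$ real FIR filter of order $M-1$, with coefficients $\boldsymbol W$. With $P=L+M-1$, the overall system and its output are
$$\mathbb G(f)=\mathbb W(f)\mathbb H(f)=\sum_{l=0}^{P-1}\boldsymbol G(l)e^{-j2\pi fl},\qquad \boldsymbol o(k)=\sum_{l=0}^{P-1}\boldsymbol G(l)\boldsymbol s(k-l).$$
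The output PSD is $\mathbf P_{\mathbf o}=\mathbb G\,\mathbf P_{\mathbf s}\,\mathbb G^H$.

- A *tap* of output $i$ is a pair $(m,l)$ with $G_{im}(l)\ne0$. We call $m$ its source and $l$ its delay. A separator is *perfect* if each output has exactly one tap and these $p$ taps have distinct sources. Equivalently,
$$\mathbb G(f)=\operatorname{diag}\big(a_1e^{-j2\pi fd_1},\dots,a_pe^{-j2\pi fd_p}\big)\,\boldsymbol\Pi,$$
with real $a_i\neq0$, integers $d_i\ge0$ and a permutation matrix $\boldsymbol\Pi$.

The assumptions are the following.

- **(A1) Domain separability.** For each $k$, the convex hull of the joint support of the variables $s_m(k-l)$, $1\le m\le p$, $0\le l<P$, is the box formed by their $pP$ intervals.
- **(A2) Equalizability.** A perfect separator of order $M-1$ exists.
- **(A3) Finiteness.** The constant $C=\frac12\int_{-1/2}^{1/2}\log\det\big(\Upsilon^{-1}\mathbf P_{\mathbf s}(f)\Upsilon^{-1}\big)\,df$ is finite.

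These are the assumptions on which [5] relies, with two points made explicit. First, the wording of domain separability in [5] does not mention delays, but the proof there applies it to the delayed samples to obtain the range formula (2) below. We use (A1) only for that formula, and Section 5 shows that the theorem is false if the delays are omitted. Second, (A3) is tacit in [5]. Without it, the objective equals $-\infty$ wherever it is defined.

## 3. A DIRECT PROOF OF THE SEPARATION THEOREM

The objective of [5] is

$$J(\boldsymbol W)=\frac12\int_{-1/2}^{1/2}\log\det\mathbf P_{\mathbf o}(f)\,df-\log\prod_{i=1}^p\mathcal R(o_i).\tag{1}$$

It is undefined if an output is identically zero, so it is maximized over the separators for which every output has a tap.

**Theorem** (Inan and Erdogan [5])**:** Under (A1)–(A3), the global maximizers of $J$ are exactly the perfect separators of order $M-1$.

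**Proof:** A linear function has the same extremes on a compact set as on its convex hull, and on a box these are found one coordinate at a time. Hence (A1) gives

$$\mathcal R(o_i)=\sum_{(m,l)}|G_{im}(l)\gamma_m|,\tag{2}$$

where the sum runs over the taps of output $i$. Row $i$ of $\mathbb G(f)\Upsilon$ is a sum over the same taps,

$$(\mathbb G(f)\Upsilon)_{i,:}=\sum_{(m,l)}G_{im}(l)\gamma_m\,e^{-j2\pi fl}\,\mathbf e_m^T,\tag{3}$$

where $\mathbf e_m$ is the $m$th standard basis vector.

A *selection* $t$ is a choice of one tap $(m_i,l_i)$ for each output $i$. Define its weight, total delay and sign by

$$c_t=\prod_{i}G_{im_i}(l_i)\gamma_{m_i}\neq0,\qquad D_t=\sum_i l_i,\qquad \varepsilon_t=\det[\mathbf e_{m_1}\ \cdots\ \mathbf e_{m_p}].$$

Thus $\varepsilon_t=\pm1$ if the selected sources are distinct, and $\varepsilon_t=0$ otherwise. Multiplying out (2), and expanding the determinant linearly in each of the rows (3), we get

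$$\rho(f):=\frac{|\det(\mathbb G(f)\Upsilon)|}{\prod_i\mathcal R(o_i)}=\frac{\big|\sum_t\varepsilon_t\,c_t\,e^{-j2\pi fD_t}\big|}{\sum_t|c_t|}\le1\tag{4}$$

by the triangle inequality. Since $\det\mathbf P_{\mathbf o}=|\det(\mathbb G\Upsilon)|^2\det(\Upsilon^{-1}\mathbf P_{\mathbf s}\Upsilon^{-1})$,

$$J(\boldsymbol W)=C+\int_{-1/2}^{1/2}\log\rho(f)\,df\le C.\tag{5}$$

A perfect separator has a single selection, of sign $\pm1$, so it has $\rho\equiv1$ and $J=C$. By (A2), $C$ is therefore the maximum.

Conversely, suppose that $J(\boldsymbol W)=C$. As $\rho$ is continuous and at most $1$, (5) forces $\rho\equiv1$. Equality in (4) means that no $\varepsilon_t$ vanishes and that all terms in the numerator have the same phase. Two terms have the same phase at every $f$ only if their total delays agree. Therefore

> *every selection uses each source exactly once, and all selections have the same total delay.*

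Fix a selection, and exchange its tap for output $i$ with any tap of that output. The new tap has the same source, because the other $p-1$ taps leave only that source free. It has the same delay, because the total delay is unchanged. So it is the same tap. Hence each output has exactly one tap, these taps have distinct sources, and the separator is perfect. ∎

## 4. A SINGLE-FREQUENCY OBJECTIVE

Because (4) holds pointwise, the same proof applies to the objective

$$J_{f_0}(\boldsymbol W)=\frac12\log\det\mathbf P_{\mathbf o}(f_0)-\log\prod_{i=1}^p\mathcal R(o_i).\tag{6}$$

**Corollary:** Assume (A1) and (A2). Let $\mathbf P_{\mathbf s}$ be continuous and nonsingular at a frequency $f_0$ such that $2nf_0\notin\mathbb Z$ for $n=1,\dots,P-1$. Then the global maximizers of $J_{f_0}$ are exactly the perfect separators of order $M-1$.

**Proof:** Up to a finite additive constant, $J_{f_0}$ equals $\log\rho(f_0)$. Perfect separators attain the bound in (4), so the maximizers are the separators with $\rho(f_0)=1$. For such a separator, no $\varepsilon_t$ vanishes and all terms in (4) have the same phase at $f_0$.

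Exchange a tap $(m,l)$ in a selection with a tap $(m',l')$ of the same output. As before, $m'=m$. Since the weights are real, equality of the two phases makes $e^{-j2\pi f_0(l-l')}$ real, so $2(l-l')f_0\in\mathbb Z$. As $|l-l'|<P$, we get $l'=l$. Hence the separator is perfect. ∎

## 5. AN EXAMPLE AND CONCLUSION

The following example, which is not used in the proofs, shows that separability across sources alone cannot replace (A1). Let the variables $u_m(k)$ be independent and uniform on $[-1,1]$, and take

$$\boldsymbol s(k)=\sum_{n\ge0}2^{-n}\boldsymbol u(k-n),\qquad \mathbb H=\boldsymbol I,\qquad M=2.$$

The support of $\boldsymbol s(k)$ is the box $[-2,2]^p$, and (A2) and (A3) hold. Scaling, delaying or permuting the outputs does not change $J$, so all perfect separators have the value $J(\boldsymbol I)$.

The separator $\mathbb W(f)=(1-\frac12e^{-j2\pi f})\boldsymbol I$ is not perfect. Its output is $\boldsymbol u(k)$, so it reduces each range from $4$ to $2$. It leaves the first term of (1) unchanged, since termwise integration of the logarithmic series gives $\int_{-1/2}^{1/2}\log|1-\frac12e^{-j2\pi f}|\,df=0$. Its objective value is therefore $J(\boldsymbol I)+p\log2$, which exceeds that of every perfect separator.

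In conclusion, under (A1)–(A3) the separation theorem of [5] follows from the single expansion (4). The objective is maximal exactly when nothing is lost in that sum at any frequency, and this leaves one tap per output, each on a different source.
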